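# A Short Proof that a Partial Model Improves TD(0)

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows some ratios between its transition probabilities can use them to average out part of the noise in temporal difference learning. Tamar, Di Castro and Meir (2012) showed that, for a small constant step size, this lowers the asymptotic mean squared error of table based TD(0) by an explicit amount. Their proof goes through a diffusion limit for a projected algorithm. We give an elementary proof, which consists of one telescoping sum and one matrix recursion, and uses only the basic convergence theory of finite Markov chains. The proof treats the unprojected algorithm, does not need a diagonalizable mean matrix, and gives the improvement at every finite time, with a bound on the remainder. A three state example shows that the restriction to small step sizes cannot be removed.

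**Keywords:** reinforcement learning, temporal difference, partial model, mean squared error, constant step size

## 1. Introduction

The Temporal Difference algorithm TD(0) evaluates a policy by moving the value of the current state towards a target computed from the next state. With a constant step size $\varepsilon$, the randomness of this target never dies out, and the Mean Squared Error (MSE) settles at a level of order $\varepsilon$.

Tamar et al. (2012) lower this level with their Integrated Partial Model (IPM) method. Whenever the next state falls in a set whose relative probabilities are known, the target is replaced by its average over that set. Their main result (Theorem 8) says that the asymptotic MSE of table based TD(0) then drops by an explicit amount $\delta_{MSE}>0$, provided the averaging removes some variance at the true value function. The equality in that theorem is to first order in $\varepsilon$. It is stated for the limits as $n\to\infty$, under the standing convention that $\varepsilon\to0$ and $n\varepsilon\to\infty$ (their footnote 7).

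In this work we prove the theorem by computing second moments directly. A single estimate, uniform in $n$ and $\varepsilon$, covers both the iterated limit and the joint limit.

### 1.1 A High-Level Sketch of the Proof

A table based update is a convex combination, so the error $z_n$ is bounded on every path and moves by $O(\varepsilon)$ per step. The obstacle to a closed recursion for $\mathrm E[z_nz_n^T]$ is that $z_n$ is correlated with the current state. We remove it by writing $z_nz_n^T$ as the sum of its past increments. Each increment is small, and the chain forgets it geometrically fast. The resulting recursion yields a formula for the MSE, which we use twice: first to see that the error is small, and then to see that the formula's own remainder is negligible. The two algorithms differ only in the noise covariance that enters this formula.

### 1.2 Related Work

The original proof applies Theorem 10.1.3 of Kushner and Yin (2003) to a projected iteration, and verifies its assumptions in a long appendix. The MSE is then read off from a limit in distribution.

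The expansion of the steady state covariance has since been established for general Stochastic Approximation (SA) with Markovian noise, and we do not claim it as new. The closest result is Theorem 2.1 of Lauand, Kontoyiannis and Meyn (2025), whose remainder $O(\varepsilon^2)$ is sharper than ours. Its proof uses a drift condition for fourth moments, a coupling with a stationary process, and repeated solutions of Poisson's equation. Zhang and Xie (2026) obtain a Gaussian approximation in the Wasserstein-2 distance through a sequence of auxiliary recursions. These results provide other routes to the steady state comparison, and reach far beyond the table based case. Chen et al. (2020) give finite time covariance expansions for decreasing step sizes. Hu and Syed (2019) derive exact moment recursions on a space enlarged by the state of the chain, and Huo, Chen and Xie (2022) construct the limiting distribution and expand its bias.

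Our proof needs no invariant measure for the iterates, no solution of Poisson's equation, no higher moments and no separate mean square stability theorem. Short analyses of TD(0) do exist, notably that of Mitra (2024), but they give upper bounds, which cannot rank two algorithms.

The ingredients are classical. Lemma 1 is the Rao–Blackwell identity, as used by Tamar et al. Boundedness in the maximum norm is standard (see, e.g., Peng, 2026), and the restart in Lemma 3 is the usual device for iterated random functions (Diaconis and Freedman, 1999). Bhandari et al. (2018) and Srikant and Ying (2019) also play a slow iterate against a fast chain, by looking back one mixing time. Our telescoping version is an elementary form of the summation by parts behind the method of Métivier and Priouret (1984). Comparing a second moment with a deterministic matrix recursion is familiar from adaptive filtering (Guo and Ljung, 1995). No result from these works is assumed below.

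### 1.3 Organization

Section 2 treats the averaging of a single random variable. Section 3 defines the algorithms and shows that their asymptotic MSE exists. Section 4 proves the theorem. Section 5 and Appendix A, which the proof does not use, show why the step size must be small. Section 6 concludes.

## 2. Averaging a Random Variable over a Known Set

Let $p$ be a distribution on a finite set, $f$ a real function on that set, and $K$ a subset. Write $\mathrm E_K$ and $\mathrm{Var}_K$ for the mean and variance conditioned on $K$. Let $\bar f$ equal $\mathrm E_K[f]$ on $K$ and $f$ elsewhere. If $p(K)=0$, set $\bar f=f$ and $\mathrm{Var}_K[f]=0$.

**Lemma 1** *We have $\mathrm E[\bar f]=\mathrm E[f]$ and $\mathrm{Var}[f]-\mathrm{Var}[\bar f]=p(K)\,\mathrm{Var}_K[f]$.*

**Proof** We may assume $p(K)>0$. The two functions agree outside $K$ and have the same mean on $K$, so their means coincide. Their variances therefore differ by $\mathrm E[f^2-\bar f^2]=p(K)\left(\mathrm E_K[f^2]-\mathrm E_K[f]^2\right)$. ■

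## 3. Table Based TD(0) with a Partial Model

In this section we put both algorithms in a common form, and derive two consequences of their being table based.

### 3.1 Preliminaries

A fixed policy induces an irreducible and aperiodic Markov chain $x_0,x_1,\dots$ on a finite set $\mathcal X$, with transition matrix $P$ and an arbitrary initial distribution. Let $\pi$ be the stationary distribution, $\Pi=\mathrm{diag}(\pi)$, and $\mathcal F_n=\sigma(x_0,\dots,x_n)$. For a reward vector $r$ and a discount factor $0<\gamma<1$, the value function $\theta^*$ is the solution of $\theta^*=r+\gamma P\theta^*$. Each state $x$ has a known set $K_x\subseteq\mathcal X$, on which the ratios of the probabilities $P_{xy}$ are given.

We write $e_x$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The initial vector $\theta_0$ is fixed, and $0<\varepsilon\le1$. For vectors and matrices, $O(\cdot)$ is meant entrywise. Its constants may depend on $P,r,\gamma,\theta_0$ and the known sets, but *never on $\varepsilon$, on time, or on the sample path*.

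The powers of an irreducible aperiodic stochastic matrix converge geometrically (Levin and Peres, 2017, Theorem 4.9). We may thus fix a constant $c$ with $0<c\le(1-\gamma)\min_x\pi_x$ such that

$$[P^k]_{xy}-\pi_y=O(e^{-3ck}).\tag{1}$$

### 3.2 The Two Algorithms

Both algorithms have the form

$$\theta_{n+1}=\theta_n+\varepsilon d_ne_{x_n},\qquad d_n\triangleq r(x_n)+\gamma q_n^T\theta_n-\theta_n(x_n),\tag{2}$$

where $q_n=q(x_n,x_{n+1})$ is a probability vector. For TD(0), $q(x,y)=e_y$. For IPM-TD(0), $q(x,y)$ is row $x$ of $P$ conditioned on $K_x$ when $y\in K_x$, and is $e_y$ otherwise. Known sets of probability zero are taken to be empty. By Lemma 1, applied to each coordinate, both choices satisfy

$$\sum_yP_{xy}\,q(x,y)^T=e_x^TP.\tag{3}$$

Until Section 4.3 the discussion applies to either algorithm.

Define the error $z_n\triangleq\theta_n-\theta^*$ and the noise $\xi_n\triangleq\gamma\left(q_n^T\theta^*-[P\theta^*]_{x_n}\right)$. Bellman's equation gives

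$$d_n=\xi_n+\gamma q_n^Tz_n-z_n(x_n).\tag{4}$$

Hence step $n$ changes only coordinate $x_n$ of the error, to

$$z_{n+1}(x_n)=(1-\varepsilon)z_n(x_n)+\varepsilon\left(\gamma q_n^Tz_n+\xi_n\right).\tag{5}$$

Let $\xi_{\max}$ be the largest value of $|\xi_n|$ over the finitely many possible transitions.

**Lemma 2** *For all $n$, $\|z_n\|_\infty\le M\triangleq\max\{\|z_0\|_\infty,\ \xi_{\max}/(1-\gamma)\}$. In particular, $z_{n+1}-z_n=O(\varepsilon)$.*

**Proof** If $\|z_n\|_\infty\le M$, then (5) is at most $(1-\varepsilon)M+\varepsilon(\gamma M+\xi_{\max})\le M$ in absolute value. The second claim follows from (2) and (4). ■

**Lemma 3** *For each $\varepsilon$, $\lim_{n\to\infty}\mathrm E\|z_n\|^2$ exists and does not depend on the initial conditions.*

**Proof** Restart (5) from zero at time $n-k$, along the same states, and call the result at time $n$ $z_n^{(k)}$. This is a fixed function of $x_{n-k},\dots,x_n$. By (1), $\mathrm E\|z_n^{(k)}\|^2$ converges as $n\to\infty$, to a limit free of the initial conditions.

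The difference between the two runs obeys (5) without the noise. Its maximum norm never grows, and is multiplied by at most $1-\varepsilon+\varepsilon\gamma<1$ over any stretch of time in which every state is updated. From each of the finitely many starting states, the chain almost surely completes infinitely many such stretches. Bounded convergence gives $\sup_{n\ge k}\mathrm E\|z_n-z_n^{(k)}\|\to0$ as $k\to\infty$. Both runs are bounded, so the sequence $\mathrm E\|z_n\|^2$ is approximated uniformly by the convergent sequences above, and the claim follows. ■

## 4. Proof of the Performance Improvement

We first describe the mean dynamics, then compute the MSE of iteration (2), and finally compare the two algorithms.

### 4.1 Definitions

By (3) and (4), $\mathrm E[\xi_n|\mathcal F_n]=0$ and

$$\mathrm E[d_ne_{x_n}|\mathcal F_n]=A_{x_n}z_n,\qquad A_x\triangleq e_xe_x^T(\gamma P-I).\tag{6}$$

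Let

$$A\triangleq\sum_x\pi_xA_x=\Pi(\gamma P-I),\qquad B\triangleq I+\varepsilon A,\qquad\rho\triangleq e^{-c\varepsilon}.$$

These are the same for both algorithms. The matrix $B$ has nonnegative entries and row sums $1-\varepsilon(1-\gamma)\pi_x$, so $\|B\|_\infty\le\rho$. Since $e^{At}=\lim_k(I+tA/k)^k$, we also have $\|e^{At}\|_\infty\le e^{-ct}$ for $t\ge0$.

Let $\sigma_x^2$ be the variance of $\xi_n$ given $x_n=x$, and define

$$\Sigma\triangleq\mathrm{diag}(\pi_x\sigma_x^2),\qquad R\triangleq\int_0^\infty e^{At}\,\Sigma\,e^{A^Tt}\,dt.\tag{7}$$

Integrating the derivative of the integrand gives $AR+RA^T=-\Sigma$, and therefore

$$\varepsilon R=B(\varepsilon R)B^T+\varepsilon^2\Sigma+O(\varepsilon^3).\tag{8}$$

### 4.2 The Mean Squared Error

Write $Z_n\triangleq z_nz_n^T$, $Q_n\triangleq\mathrm E[Z_n]$ and $a_n\triangleq\mathrm E\|z_n\|$. Our aim is to show that $Q_n$ nearly satisfies the same relation (8) as $\varepsilon R$. The next lemma lets us replace $A_{x_n}$ by $A$.

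**Lemma 4** *We have $\mathrm E[(A_{x_n}-A)Z_n]=O(e^{-3cn}+\varepsilon a_n+\varepsilon^2)$.*

**Proof** Write

$$Z_n=Z_0+\sum_{k=1}^n(Z_k-Z_{k-1}).$$

The $k$-th increment is $\mathcal F_k$-measurable. By Lemma 2 its size is

$$O\big(\varepsilon(\|z_k\|+\|z_{k-1}\|)\big)=O\big(\varepsilon\|z_n\|+\varepsilon^2(n-k+1)\big).$$

By (1), $\mathrm E[A_{x_n}-A|\mathcal F_k]=O(e^{-3c(n-k)})$. Conditioning the $k$-th term on $\mathcal F_k$, and only then bounding the increment, we get

$$\mathrm E[(A_{x_n}-A)Z_n]=O\Big(e^{-3cn}+\sum_{k=1}^ne^{-3c(n-k)}\big(\varepsilon a_n+\varepsilon^2(n-k+1)\big)\Big).$$

The series $\sum_{j\ge0}(j+1)e^{-3cj}$ converges, which proves the claim. ■

**Proposition 5** *For all $n\ge0$ and $0<\varepsilon\le1$,*

$$\mathrm E\|z_n\|^2=\|B^nz_0\|^2+\varepsilon\,\mathrm{Tr}[R]+O(\varepsilon\rho^n+\varepsilon^{3/2}).$$

**Proof** Multiply $z_{n+1}=z_n+\varepsilon d_ne_{x_n}$ by its transpose and use (6):

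$$Q_{n+1}=Q_n+\varepsilon\,\mathrm E[A_{x_n}Z_n+Z_nA_{x_n}^T]+\varepsilon^2\,\mathrm E[d_n^2e_{x_n}e_{x_n}^T].$$

Lemma 4 and its transpose handle the middle term. By (4) and Lemma 2, $d_n^2=\xi_n^2+O(\|z_n\|)$, so by (1) the last expectation is $\Sigma+O(e^{-3cn}+a_n)$. Lemma 2 also gives $\varepsilon^2AQ_nA^T=O(\varepsilon^2a_n)$. Thus

$$Q_{n+1}=BQ_nB^T+\varepsilon^2\Sigma+O(\varepsilon e^{-3cn}+\varepsilon^2a_n+\varepsilon^3).$$

Subtract (8), iterate from $Q_0=z_0z_0^T$ using $\|B\|_\infty\le\rho$, and take traces:

$$\mathrm E\|z_n\|^2=\|B^nz_0\|^2+\varepsilon\,\mathrm{Tr}[R]+O\Big(\varepsilon\rho^{2n}+\varepsilon^2+\varepsilon^2\sum_{k<n}\rho^{2(n-k)}a_k\Big).\tag{9}$$

Here we used $\rho^{-2}\le e^{2c}$ and the geometric sums

$$\sum_{k<n}\rho^{2(n-k)}e^{-3ck}\le\rho^{2n}\sum_{k\ge0}e^{-ck},\qquad\sum_{j\ge1}\rho^{2j}\le\sum_{j\ge1}\rho^j\le\frac1{c\varepsilon}.$$

We now apply (9) twice. With $a_k=O(1)$ from Lemma 2, it gives $\mathrm E\|z_n\|^2=O(\rho^{2n}+\varepsilon)$ for every $n$. Hence $a_k=O(\rho^k+\sqrt\varepsilon)$ by the Cauchy–Schwarz inequality. With this bound, and $\rho^{2(n-k)}\rho^k=\rho^n\rho^{n-k}$, the remainder in (9) is $O(\varepsilon\rho^n+\varepsilon^{3/2})$. ■

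### 4.3 Comparison of the Two Algorithms

From now on a superscript $K$ marks IPM-TD(0), and unmarked quantities belong to TD(0). Let $x'$ denote the state following $x$, and define

$$v_x\triangleq\Pr(x'\in K_x|x)\,\mathrm{Var}\big[\theta^*(x')\,\big|\,x,\ x'\in K_x\big],$$

with $v_x=0$ if $K_x$ is empty. Lemma 1 with $f=\gamma\theta^*$ gives

$$\Delta_\Sigma\triangleq\Sigma-\Sigma^K=\gamma^2\,\mathrm{diag}(\pi_xv_x).$$

By (7),

$$\delta_{MSE}\triangleq\varepsilon\,\mathrm{Tr}[R-R^K]=\varepsilon\gamma^2\sum_x\pi_xv_x\int_0^\infty\|e^{At}e_x\|^2\,dt.\tag{10}$$

This is the quantity in Equation (25) of Tamar et al. (2012). Indeed, suppose as they do that $A=\Gamma\,\mathrm{diag}(\lambda_i)\,\Gamma^{-1}$, and let $[\chi]_{ij}=-1/(\lambda_i+\lambda_j)=\int_0^\infty e^{(\lambda_i+\lambda_j)t}dt$. Integrating (7) entry by entry in the eigenbasis gives

$$\delta_{MSE}=\varepsilon\,\mathrm{Tr}\Big[\Gamma\Big(\chi\circ\big(\Gamma^{-1}\Delta_\Sigma(\Gamma^{-1})^T\big)\Big)\Gamma^T\Big],$$

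where $\circ$ is the entrywise product. We arrive at their Theorem 8, with a remainder bound.

**Theorem 6** *Let $\theta_n$ and $\theta_n^K$ be the table based TD(0) and IPM-TD(0) iterates, started from the same vector. Assume that $v_x>0$ for some state $x$. Then $\delta_{MSE}/\varepsilon$ is a positive constant, and for all $n\ge0$ and $0<\varepsilon\le1$,*

$$\mathrm E\|\theta_n-\theta^*\|^2-\mathrm E\|\theta_n^K-\theta^*\|^2=\delta_{MSE}\big(1+O(e^{-cn\varepsilon}+\sqrt\varepsilon)\big).\tag{11}$$

*In particular, the left side is asymptotic to $\delta_{MSE}$ whenever $\varepsilon\to0$ and $n\varepsilon\to\infty$. Moreover, for each $\varepsilon$ the following limits exist, do not depend on the initial conditions, and satisfy*

$$\lim_{n\to\infty}\mathrm E\|\theta_n^K-\theta^*\|^2=\lim_{n\to\infty}\mathrm E\|\theta_n-\theta^*\|^2-\delta_{MSE}\big(1+O(\sqrt\varepsilon)\big).\tag{12}$$

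*Thus IPM-TD(0) has a strictly smaller asymptotic MSE for all sufficiently small $\varepsilon$.*

**Proof** Each integrand in (10) is continuous, nonnegative, and equal to 1 at $t=0$. Hence $\delta_{MSE}/\varepsilon$ is positive, and it does not depend on $\varepsilon$. Apply Proposition 5 to both algorithms and subtract. The terms $\|B^nz_0\|^2$ cancel, which leaves (11). Letting $n\to\infty$ and using Lemma 3 gives (12). ■

## 5. The Role of the Step Size

Lemma 1 reduces the variance of each update whatever the step size. One might therefore hope that the remainder in (12) could be dropped, or at least that the improvement holds for every $\varepsilon$. Neither is true.

**Proposition 7** *For every $0<\varepsilon\le1$ there is a three state instance satisfying the assumptions of Theorem 6 in which, with step size $\varepsilon$, IPM-TD(0) has a strictly larger asymptotic MSE than TD(0).*

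**Proof** See Appendix A. ■

The reason is that the next state determines both the noise in an update and how long the updated value stays in the table. Averaging can move error from short lived values to long lived ones. For a fixed instance this effect is of lower order as $\varepsilon\to0$, but no single step size is small enough for all instances.

## 6. Discussion and Future Work

The proof used only two properties of the target: $q(x,y)$ is a probability vector, and it is unbiased in the sense of (3). Proposition 5 therefore holds for any such rule, for example one that averages over several disjoint known sets per state.

The table based assumption, which is also made in the original theorem, entered twice. It made the iterates bounded, and it made the noise at $\theta^*$ conditionally centered. Both properties can fail under linear function approximation. The noise is then correlated across time, and Lemma 1 alone does not compare the two algorithms. It would be interesting to identify the features for which a partial model is still guaranteed to help.

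## Appendix A. Proof of Proposition 7

Fix $\varepsilon$, and let $t=\varepsilon/3$ and $\gamma\le1/2$. On $\mathcal X=\{1,2,3\}$ let $P_{1y}=1/3$ for all $y$ and $P_{21}=P_{31}=1$. This chain is irreducible and aperiodic, with $\pi_1=3/5$. Take

$$K_1=\{1,2\},\qquad K_2=K_3=\emptyset,\qquad\theta^*=(1+t,\,1-t,\,-2)^T,\qquad r=(I-\gamma P)\theta^*.$$

Then $v_1=2t^2/3>0$. The noise vanishes on transitions out of states 2 and 3. On the transition $1\to y$ it equals $\gamma b_y$, where $b=(1+t,1-t,-2)$ for TD(0) and $b=(1,1,-2)$ for IPM-TD(0). In both cases $\sum_yb_y=0$. By Lemma 3 we may take $z_0=0$.

We first reduce to a scalar recursion. Let $T_y(w)=(1-\varepsilon)w+\varepsilon b_y$. Set $w_0=0$, with $w_{n+1}=T_{x_{n+1}}(w_n)$ if $x_n=1$ and $w_{n+1}=w_n$ otherwise. This process does not depend on $\gamma$, and $|w_n|\le2$. Lemma 2 gives $\|z_n\|_\infty\le4\gamma$. By (5), step $n$ changes only coordinate $x_n$ of $u_n=z_n-\gamma w_ne_1$, to $(1-\varepsilon)u_n(x_n)+\varepsilon\gamma q_n^Tz_n$. By induction $\|u_n\|_\infty\le4\gamma^2$, so for an absolute constant $C$,

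$$\big|\,\mathrm E\|z_n\|^2-\gamma^2\,\mathrm E[w_n^2]\,\big|\le C\gamma^3.\tag{13}$$

We next compute $\lim_n\mathrm E[w_n^2]$. State 1 is visited at least once in every two steps, so restarting $w$ from zero $k\ge2$ steps earlier changes $w_n$ by at most $2(1-\varepsilon)^{\lfloor k/2\rfloor}$. As in Lemma 3, the limits $L_y(f)=\lim_n\mathrm E[f(w_n)\mathbf 1\{x_n=y\}]$ therefore exist for all polynomials $f$. One step of the chain gives

$$L_y(f)=\tfrac13L_1(f(T_y))\quad(y=2,3),$$

$$L_1(f)=\tfrac13L_1(f(T_1))+L_2(f)+L_3(f)=\tfrac13\sum_{y=1}^3L_1(f(T_y)).$$

We have $L_1(1)=3/5$. Taking $f(w)=w$ gives $L_1(w)=0$. Taking $f(w)=w^2$ then gives

$$L_1(w^2)=\frac{\varepsilon\|b\|^2}{5(2-\varepsilon)},\qquad L_y(w^2)=\frac{(1-\varepsilon)^2}{3}L_1(w^2)+\frac{\varepsilon^2b_y^2}{5}\quad(y=2,3).$$

Summing over the three states,

$$\lim_{n\to\infty}\mathrm E[w_n^2]=\frac\varepsilon5\Big(\kappa\|b\|^2+\varepsilon(b_2^2+b_3^2)\Big),\qquad\kappa\triangleq\frac{1+\frac23(1-\varepsilon)^2}{2-\varepsilon}\le1.$$

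The value for TD(0) minus the value for IPM-TD(0) is

$$\frac\varepsilon5\big(2\kappa t^2+\varepsilon(t^2-2t)\big)\le\frac{\varepsilon t}5(3t-2\varepsilon)=-\frac{\varepsilon^3}{15}.$$

By (13), the asymptotic MSE of IPM-TD(0) exceeds that of TD(0) by at least $\gamma^2\varepsilon^3/15-2C\gamma^3$, which is positive for small enough $\gamma$. ■
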